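# Threshold contracts for the self-respecting gig worker: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main result of Bihary, Csóka, Kerényi and Szimayer on dynamic gig contracts. With a risk-neutral worker whose reference value has a floor at zero, it is optimal to hire exactly when that value lies below a threshold, and the employer's value function solves a free boundary problem. One argument covers both observable and hidden effort. The joint surplus obeys an autonomous differential equation, and a single application of the intermediate value theorem produces the threshold and both boundary conditions at it. Monotonicity and Itô's formula then give optimality. We also shorten the derivation of the second-best stationary distribution. With additional work, the method covers any risk aversion and any nonnegative floor below the maximal static surplus, where the original statements need some qualifications.

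**Keywords:** Gig economy, Dynamic contracts, Threshold policy, Free boundary, Sticky reflection

**JEL Classification:** C61, D86, J41

## 1 Introduction

A worker who measures each offer against his own past earnings gives his employer a reason to look ahead. Today's pay shapes tomorrow's demands, and a spell without work lowers them. Bihary et al. (2019) study this mechanism in a continuous-time model of an employer (the principal, she) and a worker (the agent, he), whose demands are summarized by a *reference value*.

Their main result, stated in their Propositions 1 and 2, is that the principal follows a *threshold policy* in both the first-best and the second-best case. The only proof we know of is theirs. It treats the two cases separately and maximizes the Hamilton–Jacobi–Bellman (HJB) equation regime by regime. The threshold form is inferred from the decline of the reference value during unemployment, and the conditions at the threshold come from the smooth pasting and super contact principles (Dixit, 1993). There is no verification step, and the second-best free boundary problem is not shown to have a solution.

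Our contribution is to replace these steps by one elementary construction. Let $r$ be the reference value and $v$ a candidate for the principal's value. In both cases the *joint surplus* $y=r+v$ satisfies an equation $y''=G(y)$ with $G$ increasing. We vary the energy of the solution until the principal's advantage from hiring over waiting just touches zero. The touching point is the threshold. Smooth pasting and super contact then say only that a nonnegative function and its derivative vanish at an interior zero. Hiring above the threshold does not pay because $G$ is increasing. We need no dynamic programming principle and no prior information about the smoothness of the value function.

The tools come from several strands of literature. Solving an HJB equation for its second derivative and adjusting initial data until a tangency occurs is the method of Sannikov (2008); Possamaï and Touzi (2020) explain the care it requires. Verification by Itô's formula is standard (Fleming and Soner, 2006). We obtain *sticky reflection* from the classical time change of Itô and McKean (1963); see also Harrison and Lemoine (1981), Engelbert and Peskir (2014) and, in contract theory, Zhu (2013).

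Finally, we derive the *stationary distribution* by the familiar device of applying Itô's formula to the solution of a Poisson equation. The end of the Appendix treats the original paper's extension to risk aversion and a positive floor. The proof of the main result does not depend on that part.

## 2 Model setup

We use the model of Bihary et al. (2019). The effort cost $\alpha$, volatility $\sigma$, sensitivity $\kappa$, discount rate $\rho$ and maximal share $\bar s$ are positive. The risk aversion $\gamma$ and the floor $\underline r$ are nonnegative. As in the original paper, **the main text assumes $\gamma=\underline r=0$.**

Output follows $dX_t=\chi_t(a_t\,dt+\sigma\,dB_t)$, where $B$ is a Brownian motion, $a_t\ge0$ is effort and $\chi_t\in\{0,1\}$ indicates employment. An offer consists of a share $s_t\in[0,\bar s]$ and a fixed pay $f_t\in\mathbb R$. The agent compares its utility with his reference value $R_t$:
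$$
u_t=s_ta_t+f_t-\tfrac12\alpha a_t^2-\tfrac12\gamma\sigma^2s_t^2,\qquad \chi_t=\mathbf 1_{u_t\ge R_t}.
$$
The reference value stays in $[\underline r,\infty)$ and satisfies
$$
dR_t=-\kappa R_t\,dt+\kappa\chi_t\Big[\big(s_ta_t+f_t-\tfrac12\alpha a_t^2\big)dt+\sigma s_t\,dB_t\Big]+dL_t. \tag{1}
$$
The continuous nondecreasing process $L$ grows only when $R_t=\underline r$. It enforces the floor at no cost to the principal. Given $R_0=r$, she maximizes
$$
E_r\Big[\rho\int_0^\infty e^{-\rho t}p_t\,dt\Big],\qquad p_t=\chi_t\big((1-s_t)a_t-f_t\big). \tag{2}
$$
Participation implies $p_t\le 1/(2\alpha)$, so this expectation is well defined.

A *policy* is a progressively measurable triple $(a,s,f)$ together with a solution of (1), on any filtered space carrying a Brownian motion. Our optimal policies are functions of $R_t$ and are adapted to output. The value is therefore the same if either property is required of all policies.

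## 3 Solution of the principal's control problem

Put
$$
q=\frac{\rho}{\kappa},\qquad k=\frac{\kappa^2\sigma^2}{2\rho}.
$$
In both cases the value function $V$ and the threshold $\bar r$ will satisfy
$$
qV(\bar r)+\bar rV'(\bar r)=0,\qquad (q+1)V'(\bar r)+\bar rV''(\bar r)=0, \tag{3}
$$
$$
V(r)=V(\bar r)\,(r/\bar r)^{-q}\quad\text{for } r\ge\bar r. \tag{4}
$$
The next two propositions are proved together in the Appendix.

### 3.1 First-best solution

Here the principal chooses effort as well as pay. Let $V^{FB}$ be the supremum of (2).

**Proposition 1.** *Let $\gamma=\underline r=0$. Then $V=V^{FB}$ belongs to $C^2([0,\infty))$, and there is $\bar r>0$ such that (3) and (4) hold, $V(0)=1/(2\alpha)$, and*
$$
r+V(r)=\frac1{2\alpha}+k\bar s^2V''(r)\quad\text{on }(0,\bar r).
$$
*Moreover, $r+V(r)>1/(2\alpha)$ for all $r>0$. It is optimal to hire on $[0,\bar r)$ with*
$$
a=\frac1\alpha,\qquad s=\bar s\,\mathbf 1_{r+V(r)>1/(2\alpha)},\qquad f=r+\frac1{2\alpha}-\frac s\alpha,
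$$
*and to make the rejected offer $a=s=f=0$ on $[\bar r,\infty)$.*

This is slightly sharper than the original statement, which also allows $\bar r+V(\bar r)=1/(2\alpha)$ in place of the second condition in (3). That alternative never occurs.

### 3.2 Second-best solution

When effort is hidden, the agent maximizes $u_t$ by choosing $a_t=s_t/\alpha$. Let $V^{SB}$ be the supremum of (2) under this constraint.

**Proposition 2.** *Let $\gamma=\underline r=0$. Then $V=V^{SB}$ belongs to $C^2([0,\infty))$, and there is $\bar r>0$ such that (3) and (4) hold, $V'(0)=0$, and on $(0,\bar r)$*
$$
r+V(r)=\begin{cases}\dfrac{1}{2\alpha\,(1-2\alpha kV''(r))}&\text{if } r+V(r)\le\dfrac{\bar s}{2\alpha},\\[3mm] \dfrac{\bar s}{\alpha}-\dfrac{\bar s^2}{2\alpha}+k\bar s^2V''(r)&\text{otherwise.}\end{cases}
$$
*It is optimal to hire on $[0,\bar r)$ with*
$$
s=\min\{2\alpha(r+V(r)),\bar s\},\qquad a=\frac s\alpha,\qquad f=r-\frac{s^2}{2\alpha},
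$$
*and to make the rejected offer $a=s=f=0$ on $[\bar r,\infty)$.*

## 4 Stationary distribution in the long run

In the first-best case the share drops to zero at the floor, and the reference value stays there. In the second-best case the share $s(r)$ remains positive, and the reference value keeps moving.

**Proposition 3.** *Let $\gamma=\underline r=0$. Under the policy of Proposition 2, $R$ has a unique stationary distribution on $[0,\bar r]$, namely*
$$
\pi(dr)=\frac{s(r)^{-2}\,dr+\frac{\kappa\sigma^2}{2\bar r}\,\delta_{\bar r}(dr)}{\int_0^{\bar r}s(x)^{-2}\,dx+\frac{\kappa\sigma^2}{2\bar r}}.
$$
*The long-run fraction of time without employment is almost surely $\pi(\{\bar r\})$.*

## 5 Conclusion

Written in terms of joint surplus, the first-best and second-best problems with a risk-neutral worker differ only in an increasing function $G$ and a condition at the floor. One tangency argument solves both. The threshold form and the smoothness of the value function come out of the construction.

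## Appendix

We keep general $\gamma$ and $\underline r$ in the notation and in two routine lemmas. Put $\beta=\gamma/\kappa$. The best attainable surplus at share $s$ is
$$
g(s)=\frac1{2\alpha}-\frac{\gamma\sigma^2s^2}{2}\ \ \text{(first-best)},\qquad g(s)=\frac s\alpha-\frac{s^2}{2\alpha}-\frac{\gamma\sigma^2s^2}2\ \ \text{(second-best)}.
$$
Let $y^*=\max_{[0,\bar s]}g>0$. Call a contract *tight* if $u=R$ and, in the first-best case, $a=1/\alpha$. A tight contract is determined by its share and yields the profit $g(s)-R$.

**Lemma 1.** *Let $V$ be $C^1$ and piecewise $C^2$ on $[\underline r,\infty)$, with $V$ and $V'$ bounded. Suppose that, for all $r$ and all $s\in[0,\bar s]$,*
$$
\text{(a) } V'\le0,\qquad \text{(b) } qV+rV'\ge0,\qquad \text{(c) } g(s)+ks^2(V''+\beta V')\le r+V.
$$
*Then no policy earns more than $V(R_0)$. A policy earns exactly $V(R_0)$ if its contracts are tight and give equality in (c), it waits only where (b) is an equality, and $V'(\underline r)\,dL=0$.*

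*Proof.* During employment let $\eta=u-R\ge0$. Then $p\le g(s)-R-\eta$, and $R$ has drift $\kappa\eta+\frac12\kappa\gamma\sigma^2s^2$. Apply Itô's formula, which is valid for such $V$, to
$$
\rho\int_0^te^{-\rho z}p_z\,dz+e^{-\rho t}V(R_t).
$$
The martingale part is bounded in $L^2$, and the floor contributes $e^{-\rho t}V'(\underline r)\,dL\le0$. The drift, divided by $\rho e^{-\rho t}$, is at most
$$
\chi\big[g(s)+ks^2(V''+\beta V')-R-V-\eta(1-V'/q)\big]-(1-\chi)(V+RV'/q)\le0.
$$
Let $t\to\infty$ and take expectations. Under the additional conditions every inequality is an equality. ∎

We use the following standard result. A stochastic differential equation with Lipschitz coefficients, driven by continuous semimartingales and reflected at both ends of a compact interval, has a unique solution. The solution and its two reflection terms are adapted to the drivers and depend continuously on the starting point, locally uniformly in probability. The solution is strong Markov when the drivers are time and a Brownian motion. This follows from Picard iteration (Protter, 2005, Chapter V) and the Lipschitz property of the reflection map (Kruk et al., 2007, Corollary 1.6).

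**Lemma 2.** *Let $b>\underline r$ and let $s:[\underline r,b]\to(0,\bar s]$ be Lipschitz. There is a policy that offers the tight contract with share $s(R)$ when $R<b$ and waits when $R\ge b$. Its state $R$ is adapted to output and is a Feller process on $[\underline r,b]$.*

*Proof.* Above $b$ the state decays deterministically to $b$, so assume $R_0\le b$. Starting from $R_0$, solve
$$
dZ_\tau=\tfrac12\kappa\gamma\sigma^2s(Z_\tau)^2\,d\tau+\kappa\sigma s(Z_\tau)\,d\tilde B_\tau+d\underline L_\tau-d\overline L_\tau
$$
with reflection in $[\underline r,b]$, where $\tilde B$ is a Brownian motion. Think of $\tau$ as time worked, and define calendar time by $t=\tau+\overline L_\tau/(\kappa b)$. Let $\tau(t)$ be the inverse, and set $R_t=Z_{\tau(t)}$, $L_t=\underline L_{\tau(t)}$ and $\chi_t=\mathbf 1_{R_t<b}$.

Since $s>0$, the occupation time formula shows that $Z$ spends zero time at $b$, whereas $\overline L$ grows only there. Hence
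$$
d\tau(t)=\chi_t\,dt,\qquad d\overline L_{\tau(t)}=\kappa R_t(1-\chi_t)\,dt.
$$
Take an independent Brownian motion $\hat B$. By Lévy's theorem, $B_t=\tilde B_{\tau(t)}+\int_0^t(1-\chi)\,d\hat B$ is a Brownian motion, and (1) holds.

Substituting $\sigma\chi\,dB=dX-a\chi\,dt$ and $\chi\,dt=d\langle X\rangle/\sigma^2$ shows that $R$ solves a reflected Lipschitz equation driven by $X$ and $\langle X\rangle$. It is therefore adapted to output. It is Markov, being the time change of $Z$ by a continuous, strictly increasing additive functional. Both $Z$ and this clock depend continuously on the starting point, so $R$ is Feller. ∎

To solve (c) for the derivatives, define
$$
G(y)=\min_{0<s\le\bar s}\frac{y-g(s)}{ks^2},
$$
for $y\ge y^*$ in the first-best case and for $y>0$ in the second-best case. When $r+V$ lies in this domain, (c) is equivalent to
$$
V''+\beta V'\le G(r+V), \tag{5}
$$
since the case $s=0$ follows by continuity. Equality in (5) gives equality in (c) at the minimizing share $S(r+V)$. The minimand is quadratic in $1/s$, so
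$$
\begin{aligned}
&\text{first-best:}&& S(y)=\bar s,&& G(y)=q\beta+\frac{y-y^*}{k\bar s^2},\\
&\text{second-best:}&& S(y)=\min\{2\alpha y,\bar s\},&& G(y)=q\beta+\frac1k\Big(\frac y{S^2}-\frac1{\alpha S}+\frac1{2\alpha}\Big).
\end{aligned}\tag{6}
$$
In both cases $G'=1/(kS^2)>0$ and $G(\infty)=\infty$. In the second-best case $G(y^*)=0$, and $\int_0^{y^*}G=-\infty$ because $G(y)\sim-1/(4\alpha^2ky)$ near zero. Fix $N>y^*+1$ with $G(N-1)>1$.

**Proof of Propositions 1 and 2.** Now $\beta=\underline r=0$. In both cases $G(y^*)=0$, so $\Phi(y)=2\int_{y^*}^yG$ is nonnegative.

*Step 1: A family of candidates.* For $\varepsilon\in[0,1]$, let $y(r)$ solve $y''=G(y)$ with
$$
\begin{aligned}
&\text{first-best:}&& y(0)=y^*,&& y'(0)=\sqrt\varepsilon,\\
&\text{second-best:}&& \Phi(y(0))=1-\varepsilon,\quad y(0)\le y^*,&& y'(0)=1.
\end{aligned}
$$
The second-best data are well defined and continuous in $\varepsilon$, since $\Phi$ decreases strictly from $\infty$ to $0$ on $(0,y^*]$. Conservation of energy gives
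$$
y'^2=\varepsilon+\Phi(y).
$$
Thus $y'>0$ when $\varepsilon>0$. When $\varepsilon=0$, the solution either sits at the rest point $(y,y')=(y^*,0)$ or increases without reaching it, so $y\le y^*$. Since $G$ is Lipschitz away from zero, the solutions exist on $[0,N]$ and depend continuously on $\varepsilon$ in $C^1$.

*Step 2: The threshold.* Put
$$
v=y-r,\qquad h=qv+rv'.
$$
Because $v(0)>0$ and $(r^qv)'=r^{q-1}h$, the inequality $h\ge0$ on $[0,N]$ implies $v>0$ there. For $\varepsilon=0$ we have $v(N)<0$, so $\min_{[0,N]}h<0$. For $\varepsilon=1$ we have $v'\ge0$, so $\min_{[0,N]} h>0$. Choose $\varepsilon\in(0,1)$ with
$$
\min_{[0,N]}h=0,
$$
and let $b$ be a minimizer.

Now $y>r$, so $v''=G(y)>1$ on $[N-1,N]$. As $v'>-1$, this gives $v'(N)>0$ and hence $h(N)>0$. Also $h(0)>0$. Therefore $b$ is interior, and $h(b)=h'(b)=0$. These are the conditions (3) with $\bar r=b$. Define
$$
V(r)=v(r)\ \text{ for } r\le b,\qquad V(r)=v(b)(r/b)^{-q}\ \text{ for } r\ge b. \tag{7}
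$$
Both pieces have the same value at $b$ and satisfy (3), so $V$ is $C^2$.

*Step 3: The inequalities.* Condition (b) holds by construction.

On $[0,b]$, the function $v''=G(y)$ increases, so $v'$ is convex. Since $v'(0)\le0$ and $v'(b)=-qv(b)/b<0$, condition (a) holds there. It is clear above $b$.

On $[0,b]$, (5) is an equality. Above $b$, the function $V''$ is positive and decreasing, so $(r+V)'\ge y'(b)>0$ and
$$
V''(r)\le V''(b)=G(b+V(b))\le G(r+V(r)).
$$
This proves (c).

*Step 4: Optimality.* Use the policy of Lemma 2 with share $S(y(r))$. In the second-best case $V'(0)=0$, so Lemma 1 shows that this policy is optimal and earns $V$.

In the first-best case, switch permanently to the tight contract with $s=0$ when $R$ first reaches $0$. Then $R$ stays at $0$ and $L\equiv0$. Since $g(0)=y^*=V(0)$, this contract also gives equality in (c), and Lemma 1 applies again. Moreover, $r+V$ increases strictly from $y^*=1/(2\alpha)$.

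By (6), the differential equations in the two propositions are rearrangements of $V''=G(r+V)$. The fixed pays are those of the tight contracts. ∎

**Proof of Proposition 3.** We treat any policy from Lemma 2, and show that its stationary distribution is
$$
\pi(dx)=\frac{m(x)\,dx+\delta_b(dx)}{1+\int_{\underline r}^bm},\qquad m(x)=\frac{2b\,e^{-\beta(b-x)}}{\kappa\sigma^2s(x)^2}. \tag{8}
$$
For a continuous function $F$ on $[\underline r,b]$, choose $\varphi$ with
$$
\varphi'(r)=\int_{\underline r}^r\frac{2e^{-\beta(r-x)}F(x)}{\kappa^2\sigma^2s(x)^2}\,dx.
$$
Then $\frac12\kappa^2\sigma^2s^2(\varphi''+\beta\varphi')=F$, $\varphi'(\underline r)=0$ and $\kappa b\,\varphi'(b)=\int Fm$. In Itô's formula for the bounded process $\varphi(R_T)$, the martingale has quadratic variation $O(T)$ and is therefore $o(T)$ almost surely. Hence
$$
\frac1T\int_0^T\chi_tF(R_t)\,dt-\Big(\int Fm\Big)\frac1T\int_0^T(1-\chi_t)\,dt\longrightarrow0.
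$$
Taking $F=1$ shows that the fraction of time at $b$ tends to $\pi(\{b\})$. It follows that $T^{-1}\int_0^TF(R_t)\,dt\to\pi(F)$ for every $F$ and every starting point, almost surely and in mean. Thus only $\pi$ can be stationary. Let $P_t$ be the transition semigroup. Applying the limit to the continuous function $P_tF$ gives $\pi(P_tF)=\pi(F)$, so $\pi$ is stationary. ∎

This completes the proofs for the main text. The next result covers the extensions in Propositions 4–6 of Bihary et al. (2019), with three qualifications that the final remark shows to be necessary.

**Proposition 4.** *Let $\gamma\ge0$ and $0\le\underline r<y^*$. In either case the value function $V$ is $C^1$, and there is a positive threshold $\bar r\ge\underline r$ such that (4) and the first condition in (3) hold, and*
$$
r+V=\max_{0\le s\le\bar s}\big\{g(s)+ks^2(V''+\beta V')\big\}\quad\text{on }(\underline r,\bar r), \tag{9}
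$$
*with one-sided derivatives at a jump of $V''$.*

*(i) In the first-best case, there is $c\in[\underline r,\bar r]$ such that $r+V=y^*$ on $[\underline r,c]$ and $r+V>y^*$ above $c$. The function $V$ is $C^2$ except possibly at $c$, and the second condition in (3) holds if $c<\bar r$. It is optimal to offer tight contracts with share $0$ on $[\underline r,c]$ and share $\bar s$ on $(c,\bar r)$, and to wait elsewhere.*

*(ii) In the second-best case, $\bar r>\underline r$, $V$ is $C^2$, $V'(\underline r)=0$, and (3) holds. It is optimal to offer tight contracts with share $S(r+V)$ on $[\underline r,\bar r)$ and to wait elsewhere. The stationary distribution is (8) with $b=\bar r$.*

**Proof of Proposition 4.** We repeat the four steps, with the same definitions of $v$ and $h$, for the equation
$$
v''+\beta v'=G(y),\qquad\text{that is,}\qquad y''+\beta y'=G(y)+\beta. \tag{10}
$$

*Step 1.* The solution with $y(\underline r)=y^*$ and $y'(\underline r)=1$ has $v'\ge0$ and $h>0$. We deform it continuously in $C^1[\underline r,N]$, through nondecreasing functions, into one with $y(N)\le y^*$.

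In the first-best case, lower the initial slope to $0$. Then delay the start: set $y=y^*$ on $[\underline r,c]$, solve (10) from $(y^*,0)$ at $c$, and move $c$ up to $N$. Since $G+\beta\ge0$, each member is constant or has $y'>0$ above $c$. Whenever there is no delay, including in the second-best case, put $c=\underline r$.

In the second-best case, keep the slope $1$ and lower $\theta=y(\underline r)$. Call $\theta\in(0,y^*]$ *good* if the solution exists on $[\underline r,N]$ with $y'>0$ and $y(N)>y^*$. This is an open condition, and $y^*$ is good. Multiplying (10) by $y'$ gives $y'^2\le1+2\int_\theta^y(G+\beta)$. Since $\int_0^{y^*}G=-\infty$, small values of $\theta$ are not good.

Stop at the largest $\theta$ that is not good. Its solution is a limit of good ones, so $y'\ge0$. If $y(N)>y^*$, then $y'$ must have a zero. An interior zero would have $y''=0$ and be a rest point, contrary to uniqueness. A zero at $N$ would give $0\ge y''(N)=G(y(N))+\beta>0$. Hence $y(N)\le y^*$.

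*Step 2.* If $h\ge0$, then $v(\underline r)>0$. This is immediate in the first-best case. In the second-best case $h(\underline r)=qv(\underline r)$, and $v(\underline r)=0$ would give $\underline r=\theta>0$ and $h'(\underline r)=\underline r\,G(\underline r)<0$.

As before, some member therefore has $\min h=0$ and $v>0$. It has $y(N)>y^*$, so $y'>0$ above $c$. On $[N-1,N]$ we have $v''+\beta v'>1$, which gives
$$
v'(N)>-e^{-\beta}+\int_0^1e^{-\beta t}dt\ge0.
$$
Thus $h$ has a zero $b$ with $0<b<N$. In the second-best case $b>\underline r$. In the first-best case $b\ge c$, since $h$ decreases strictly on $[\underline r,c]$.

Define $V$ by (7). It is $C^1$. If $b>c$, then $h'(b)=0$ and $V$ is $C^2$ at $b$. If $b=c$, then $h'(b+)\ge0$ gives $V''(b+)\le v''(b+)$.

*Step 3.* Condition (b) again holds by construction. On a delay interval, $v'=-1$ and (5) reads $-\beta\le q\beta$. On $(c,b)$, (5) is an equality, and $(e^{\beta r}v')'=e^{\beta r}G(y)$ can change sign only from negative to positive. Since $v'\le0$ at both ends, (a) follows.

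It remains to prove (5) above $b$. There, put
$$
Y=r+V,\qquad D=G(Y)-V''-\beta V'.
$$
We know that $D(b+)\ge0$ and that $Y$ is convex and increasing.

In the first-best case $G(Y)$ is nonnegative and increasing. The function $V''+\beta V'=qVr^{-2}(q+1-\beta r)$ decreases while it is positive and never becomes positive again. Hence $D\ge0$.

In the second-best case, let $r_1$ minimize the strictly convex function $Y^2/r=r+2V+V^2/r$ on $[b,\infty)$. We have
$$
YD=Y\big(G(Y)-q\beta\big)+q\beta\,Y^2/r-YV''.
$$
By (6) and $S\le2\alpha y$, the function $y(G(y)-q\beta)$ has derivative
$$
\frac1k\Big(\frac{2y}{S^2}-\frac1{\alpha S}+\frac1{2\alpha}\Big)>0.
$$
Also $YV''=q(q+1)(V/r+V^2/r^2)$ decreases. Thus $YD$ increases on $[r_1,\infty)$. It suffices to assume $r_1>b$ and show that $D'\ge0$ on $[b,r_1]$. Write
$$
D'=V''\Big(M+\frac{q+2}r-\beta\Big),\qquad M=\frac{G'(Y)Y'}{V''}.
$$
We need three facts about $M$.

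First, $M/r$ is nondecreasing on $[b,r_1]$. It is the product of the positive nondecreasing functions $Y'$, $Y^2G'(Y)$, $r/Y^2$ and $1/(r^2V'')$.

Second, $(q+2)/b\ge\beta-M(b)$. This follows from $0\le h''(b)=bv'''(b)+(q+2)v''(b)$ and from $v'''+\beta v''=G'(y)y'$.

Third, $M(b)\ge\beta/2$. To see this, assume $\beta>0$. Since $v'(\underline r)=0>v'(b)$ and $v''(b)>0$, the function $v''$ has a last zero $x_0$ in $(\underline r,b)$. The assumption $r_1>b$ means $2by'(b)<y(b)$. On $[x_0,b]$, convexity therefore gives
$$
y'(x)\le y'(b),\qquad y(x)\ge y(b)-y'(b)(b-x)\ge y(b)\,\frac{b+x}{2b}.
$$
As $y^2G'(y)$ is nondecreasing in $y$, we obtain
$$
1=\frac1{v''(b)}\int_{x_0}^be^{-\beta(b-x)}G'(y)y'\,dx\le M(b)\int_0^be^{-\beta(b-x)}\frac{4b^2}{(b+x)^2}\,dx\le\frac{2M(b)}\beta.
$$
The last step is Chebyshev's integral inequality: the exponential increases, while the other factor decreases and has mean $2$ on $[0,b]$.

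With $\lambda=r/b\ge1$, the three facts give
$$
M(r)+\frac{q+2}r\ge\lambda M(b)+\frac{\beta-M(b)}\lambda\ge\frac\beta2\Big(\lambda+\frac1\lambda\Big)\ge\beta.
$$
Hence $D'\ge0$ on $[b,r_1]$.

*Step 4.* Apply Lemmas 1 and 2 as before, with $\bar r=b$. In the first-best case, switch permanently to share $0$ as soon as $R\le c$. If $b=c$, simply wait until then. The stated shares give equality in (c), which proves both optimality and (9). Formula (8) was proved above. ∎

**Remark.** Proposition 4 departs from the original extensions in three respects. Put $r_0=qy^*/(1+q)$.

1. The assumption $\underline r<y^*$ is needed in the second-best case too. Otherwise no contract is profitable, $V\equiv0$, and (9) holds on no interval.

2. The first-best value need not be $C^2$, even when $\bar r+V(\bar r)>y^*$. Take $\underline r=0$ and $1/e<\beta r_0<1$. Every candidate without delay has $y'\ge(1+q)(1-e^{-\beta r})$, hence $h\ge(1+q)(r_0-re^{-\beta r})>0$. Thus $c>0$. If $b=c$, then $c=r_0$ and $h'(c+)=(1+q)(\beta r_0-1)<0$, which is impossible. So $0<c<b$, and $V''$ jumps from $0$ to $\beta(1+q)$ at $c$.

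3. The first-best principal may have to hire at the threshold itself. Take $r_0\le\underline r<y^*$ and $\beta\underline r>q+1$. Then $b>c$ would give $0\le G(y(b))=V''(b)+\beta V'(b)<0$, and $c>\underline r$ would give $h(c)<0$. Hence $b=c=\underline r$. Waiting on all of $[b,\infty)$ would earn zero, whereas $V(\underline r)=y^*-\underline r>0$.
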